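# An Iteration-Optimal Pricing Algorithm for Cross-Silo Federated Learning: A One-Bit Voting Perspective

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cross-silo federated learning (FL), the number of training rounds is a public good. Supporting the efficient number requires a separate monetary transfer for each of the $N$ organizations. Tang and Wong compute these transfers with a distributed algorithm whose number of iterations grows with $N$. We show that this growth is unnecessary, even if each organization casts only one yes/no vote per iteration. We assume concave payoffs with marginal values normalized to $[-1,1]$, and sincere voting. For every $N$, our algorithm finds an $\epsilon$-equilibrium with exact individual rationality and budget balance in at most $28\log_2(1/\epsilon)+109$ iterations. Both the number of iterations and the number of bits sent by the organizations are optimal up to a constant factor. We then let the organizations train for different numbers of rounds, coupled by any convex constraint or maximal monotone operator known to the server. In that setting, $O(\log(1/\epsilon)\log\log(1/\epsilon))$ voting iterations give an average equilibrium gap of $\epsilon$, again independently of $N$. Computation at the server is not counted.**

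***Index Terms*—Federated learning, public goods, Lindahl equilibrium, distributed algorithm, communication complexity.**

## I. Introduction

### A. Background and Motivation

In cross-silo FL, several organizations train one model, and every training round benefits all of them. Tang and Wong [1] treat the training as a public good. In their mechanism, which has the form introduced by Walker [2], each organization receives its own transfer per round. The desired outcome is a Lindahl equilibrium: the transfers sum to zero, and all organizations prefer the same number of rounds.

Since payoffs are private, this outcome has to be found by interaction. The algorithm in [1], adapted from [3], arranges the organizations on a ring and updates real-valued messages. Its iteration count is studied there by simulation, as a function of the number of organizations $N$. Some growth with $N$ seems natural. A private good has one price, whereas this public good has $N-1$ free prices.

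We ask whether that growth is necessary, and how much each organization has to say. If the organizations disclosed their exact marginal payoffs, the server could simply bisect the number of rounds. We allow a much weaker reply. The server names a number of rounds and a transfer, and the organization votes on whether it would like at least that many rounds. Recovering a marginal payoff to accuracy $\epsilon$ takes about $\log_2(1/\epsilon)$ votes, so nested bisection takes $O(\log^2(1/\epsilon))$ iterations.

The closest earlier result is due to Tsitsiklis and Luo [4]. They minimize a sum of two convex functions of one variable with $O(\log(1/\epsilon))$ bits, by halving in each step an interval for either the minimizer or the derivative. This works because two transfers with zero sum amount to one number. With many organizations, a split vote does not halve either interval.

Other related works allow richer replies. Frederickson and Johnson [5] select from sorted lists by reading exact entries. Fearnley *et al.* [6] equalize the costs of $m$ parallel links with $n$ players using $O(\log n\cdot\log^2m/\log\log m+m)$ queries that return exact costs. For general linear constraints, the scaling method of Hochbaum and Shanthikumar [7] uses a number of evaluations per function that depends on the dimension and on the subdeterminants. Dong *et al.* [8] minimize a sum of $N$ convex terms of constant dimension with $O(N\log(N/\epsilon))$ subgradient calls, chosen sequentially. Ghadiri *et al.* [9] bound the communication for that problem by a similar number of subgradient words. None of these works gives a nearly logarithmic, $N$-independent number of iterations with one-bit replies.

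### B. Solution and Contributions

We assume concave payoffs with bounded marginal values. As in the algorithm of [1], the organizations follow the protocol during the search. Our contributions are as follows:

- **Optimal Voting Algorithm:** With a common number of rounds, $O(\log(1/\epsilon))$ iterations suffice for every $N$. No organization can gain more than $\epsilon$ by changing the number of rounds, and individual rationality and budget balance hold exactly (Theorem 1).
- **General Coupling:** When the organizations' numbers of rounds are linked by a known maximal monotone operator, $O(\log(1/\epsilon)\log\log(1/\epsilon))$ voting iterations give an average gap of $\epsilon$. If the organizations report their preferred numbers of rounds instead, $O(\log(1/\epsilon))$ iterations suffice (Theorem 2). Neither smoothness nor strong concavity is needed.
- **Performance Evaluation:** Every voting algorithm needs $\log_2(1/\epsilon)-8$ iterations, and every protocol needs $\Omega(N\log(1/\epsilon))$ bits for small $\epsilon$. The ring algorithm of [1] needs $\Omega(N)$ iterations (Propositions 1 and 2).

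Section II gives the model, Sections III and IV the algorithms, and Section V the lower bounds. Section VI concludes. For a vector $\boldsymbol a\in\mathbb R^N$, we write $\operatorname{av}(\boldsymbol a)$ for the average of its entries.

## II. System Model

### A. Payoff of the Organizations

Let $\mathcal N=\{0,\dots,N-1\}$ with $N\ge2$. Let $v_n(r)$ be the utility minus the cost of organization $n$ when $r$ rounds are performed. In [1], the utility is concave in $r$. The cost is a nonnegative combination of $r$, $f_n(r)$, and $rf_n(r)^2$, where the required processing capacity $f_n$ is nonnegative, increasing, and convex. Hence $v_n$ is concave.

We cap the number of rounds at a value $r_{\max}$ for which all required capacities are finite. We assume that the server knows a bound $G$ on the marginal payoffs below the cap. Rounds are measured in units of $r_{\max}$, and money in units of $Gr_{\max}$.

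**Assumption 1.** *Each $v_n:[0,1]\to\mathbb R$ is concave and 1-Lipschitz, with $v_n(0)=0$.*

With a transfer of $\zeta$ per round, the payoff of organization $n$ is $v_n(r)+\zeta r$. Its *regret* is

$$R_n(r,\zeta)=\max_{s\in[0,1]}\{v_n(s)+\zeta s\}-v_n(r)-\zeta r. \tag{1}$$

The social welfare is $W(r)=\sum_nv_n(r)$.

### B. Votes

For $r>0$, let $p_n(r)$ be minus the left derivative of $v_n$ at $r$, and let $p_n(0)=-1$. Then $p_n$ is nondecreasing, takes values in $[-1,1]$, and satisfies $v_n(r)=-\int_0^rp_n$. Let $P=\frac1N\sum_np_n$.

In one *iteration*, the server sends each organization an offer $(r,\zeta)$. Offers are only inquiries, so their transfers need not sum to zero.

**Assumption 2.** *Organization $n$ votes yes on $(r,\zeta)$ if $\zeta\ge p_n(r)$, and no otherwise.*

For $r>0$, a yes means that the largest maximizer in (1) is at least $r$. A vote is therefore one bit of the organization's preferred number of rounds.

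### C. Problem Formulation

We call $(r,\boldsymbol\zeta)$ an *$\epsilon$-equilibrium* if it has the following properties:

- **P1** Small regret: $R_n(r,\zeta_n)\le\epsilon$ for all $n$.
- **P2** Individual rationality: $v_n(r)+\zeta_nr\ge0$ for all $n$.
- **P3** Budget balance: $\sum_n\zeta_n=0$.

Summing P1 over $n$ and using P3 gives $W(r)\ge\max W-\epsilon N$.

For $N\ge3$, such an outcome is also an $\epsilon$-Nash equilibrium of the game in [1], with requested rounds capped at $r_{\max}$. Let every organization request $r$ rounds, and choose price messages with $\pi_{n+1}-\pi_{n+2}=\zeta_n$, where indices are modulo $N$. This is possible by P3. A deviation by organization $n$ can change the number of rounds but not $\zeta_n$, so it gains at most $\epsilon$.

## III. Distributed Algorithm Design

### A. Problem Reformulation

Fix $0<\epsilon\le1/2$ and let $\delta=\epsilon/8$. We search for a sign change of $Q=\frac1N\sum_nq_n$, where $q_n=p_n+2\delta$. The shift leaves a small surplus that will secure P2. To *test* $q_n(c)$ against $\zeta$ means to offer $(c,\zeta-2\delta)$. A yes implies $q_n(c)\le\zeta$, and a no implies $q_n(c)\ge\zeta$.

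The server keeps an interval $[a,b]$ and vectors $\boldsymbol l,\boldsymbol u$. Let $L=-\operatorname{av}(\boldsymbol l)$ and $U=\operatorname{av}(\boldsymbol u)$. The invariants are:

- **I1** $l_n\le q_n(r)\le u_n$ for all $r\in[a,b]$ and all $n$.
- **I2** Either $a=0$ or $Q(a)\le0$. Either $b=1$ or $Q(b)\ge0$.
- **I3** $L>\delta/2$ and $U>\delta/2$.

We measure progress by the product $(b-a)LU$.

The following procedure finds the sign of $Q(c)$ for a point $c\in[a,b]$. It takes brackets $l_n\le l'_n\le q_n(c)\le u'_n\le u_n$ with $\operatorname{av}(\boldsymbol l')<0<\operatorname{av}(\boldsymbol u')$ and average width $S'=\operatorname{av}(\boldsymbol u'-\boldsymbol l')>\delta$.

**Procedure Resolve$(c,\boldsymbol l',\boldsymbol u')$.** In each iteration, halve every bracket by testing $q_n(c)$ against its midpoint. Then stop at the first of these conditions that holds:

1. If $\operatorname{av}(\boldsymbol u')\le0$, set $(a,\boldsymbol l)\leftarrow(c,\boldsymbol l')$.
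2. If $\operatorname{av}(\boldsymbol l')\ge0$, set $(b,\boldsymbol u)\leftarrow(c,\boldsymbol u')$.
3. If $\operatorname{av}(\boldsymbol u'-\boldsymbol l')\le\delta$, set $a\leftarrow c$ and $b\leftarrow c$.

**Lemma 1** (Resolution). *Suppose Resolve stops by condition 1 or 2 after $t$ iterations. Then I1–I3 are preserved. The updated quantity, $L$ or $U$, does not increase and is at most $2^{1-t}S'$. If Resolve stops by condition 3, then $|Q(c)|\le\delta$.*

*Proof.* Consider condition 1; condition 2 is symmetric. Monotonicity gives I1, and $Q(c)\le0$ gives I2. Before the last iteration, the average bracket contained zero and had width $2^{1-t}S'>\delta$. Since $\boldsymbol l'$ only increases, the new $L$ is at most this width and at most the old $L$. The new $L$ is also at least the final width, which exceeds $\delta/2$. Under condition 3, the average bracket contains both zero and $Q(c)$. ∎

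### B. Distributed Algorithm

Resolving the midpoint of $[a,b]$ is efficient when $L$ and $U$ are comparable. When $L/U\approx2^\kappa$, however, it may cost $\kappa$ iterations and gain only one bit. In that case we first spend about $\kappa$ iterations on a search with a one-vote test. The test is set at the geometric mean of the two scales, so that either outcome of the next resolution gains $\Omega(\kappa)$ bits.

**Algorithm 1: Voting Algorithm for Cross-Silo FL**

Initialize $[a,b]=[0,1]$, $l_n=2\delta-1$, and $u_n=2\delta+1$.

While $b-a>\delta$, perform an *epoch*. We describe it for $U\le L$. If $U>L$, apply the same steps to the reflected functions $r\mapsto-q_n(1-r)$.

1. Let $S=L+U$ and $\kappa=\log_2(S/U)$.
2. If $\kappa\le6$, call Resolve$((a+b)/2,\boldsymbol l,\boldsymbol u)$ and end the epoch.
3. Let $\tau=2^{-\kappa/2}$, $w_n=u_n-l_n$, $z_n=u_n-\tau w_n$, and $b'=b$.
4. Repeat the following $\lceil\kappa\rceil$ times. Let $c=(a+b')/2$ and test each $q_n(c)$ against $z_n$. Let $f$ be the share of $\sum_nw_n$ held by the yes voters.
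   - If $f\ge\tau$, set $a\leftarrow c$.
   - Otherwise set $b'\leftarrow c$. Record $l'_n=l_n$ for the yes voters and $l'_n=z_n$ for the no voters.
5. If $b'<b$, call Resolve$(b',\boldsymbol l',\boldsymbol u)$.

After the loop, determine the transfers:

6. If $a=0$, let $\alpha_n=-1$. Otherwise find $\alpha_n\in[p_n(a),p_n(a)+\delta]$ by bisection.
7. If $b=1$, let $\beta_n=1$. Otherwise find $\beta_n\in[p_n(b)+3\delta,p_n(b)+4\delta]$ by bisection.
8. Output $r=a$ and a convex combination $\boldsymbol\zeta$ of $\boldsymbol\alpha$ and $\boldsymbol\beta$ whose entries sum to zero.

**Lemma 2** (Progress). *Every epoch except possibly the last preserves I1–I3. If such an epoch divides $(b-a)LU$ by $2^g$, it uses at most $8g$ iterations.*

The proof is given in Appendix A.

**Theorem 1** (Convergence). *Under Assumptions 1 and 2, for every $N\ge2$ and $0<\epsilon\le1/2$, Algorithm 1 outputs an $\epsilon$-equilibrium after at most $28\log_2(1/\epsilon)+109$ iterations.*

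The proof is given in Appendix B.

## IV. Extension to General Coupling

Tang and Wong suggest letting the organizations take part in different numbers of rounds. We study a version in which the private payoff $v_n(r_n)$ depends on the organization's own number $r_n$, and all interaction is known to the server. There is then no single variable to bisect.

### A. Problem Reformulation

Let $\mathcal T$ be a maximal monotone operator on $\mathbb R^N$ whose domain lies in $[0,1]^N$, with $\boldsymbol0\in\mathcal T(\boldsymbol0)$. An equilibrium is a pair $(\boldsymbol r,\boldsymbol\zeta)$ with zero regrets and $-\boldsymbol\zeta\in\mathcal T(\boldsymbol r)$.

We measure the violation of the last condition by a function $R_{\mathcal T}\ge0$ with two properties. It vanishes whenever $-\boldsymbol\zeta\in\mathcal T(\boldsymbol r)$, and $R_{\mathcal T}(\boldsymbol r,\boldsymbol\zeta)-\boldsymbol r\cdot\boldsymbol\zeta$ is jointly convex. The *equilibrium gap* is

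$$\mathcal G(\boldsymbol r,\boldsymbol\zeta)=R_{\mathcal T}(\boldsymbol r,\boldsymbol\zeta)+\sum_nR_n(r_n,\zeta_n). \tag{2}$$

*1) Convex constraints:* Let $\mathcal R\subseteq[0,1]^N$ be closed and convex, with $\boldsymbol0\in\mathcal R$. It may express staleness limits or shared bandwidth. Let $\mathcal T$ be its normal cone. Take $R_{\mathcal T}=\max_{\boldsymbol s\in\mathcal R}\boldsymbol\zeta\cdot(\boldsymbol r-\boldsymbol s)$ for $\boldsymbol r\in\mathcal R$, and $+\infty$ otherwise. By (1), $\mathcal G$ then bounds the welfare loss $\max_{\boldsymbol s\in\mathcal R}\sum_nv_n(s_n)-\sum_nv_n(r_n)$.

*2) General operators:* By Fitzpatrick [10], one may always take

$$R_{\mathcal T}=\sup\{(\boldsymbol r-\boldsymbol s)\cdot(\boldsymbol\zeta+\boldsymbol t):\boldsymbol t\in\mathcal T(\boldsymbol s)\}.$$

This covers, for example, a normal cone plus an asymmetric linear externality $A\boldsymbol r$ with $A+A^\top\succeq0$.

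### B. Distributed Algorithm

Extend $p_n$ by $p_n(r)=r-1$ for $r<0$ and $p_n(r)=r$ for $r>1$. Votes outside the box $[0,1]\times[-1,1]$ are then known without asking. Let $c_n(r)=\int_0^rp_n$, let $c_n^*$ be its convex conjugate, and define

$$E_n(r,\zeta)=c_n(r)+c_n^*(\zeta)-r\zeta .$$

This function is finite and nonnegative, and $E_n\ge R_n$ for $r\in[0,1]$. It vanishes on the curve $\Gamma_n$, the graph of $p_n$ with its jumps filled in.

For each organization, the server keeps a center $(x_n,y_n)$, radii $h_n,k_n>0$, and grids $X_n,Y_n\subset\mathbb R$. The invariants are:

- **G1** For every $w\in\mathbb R$, the grid $X_n$ has a point strictly on each side of $w$, within distance $\max\{h_n,|w-x_n|\}/32$. The same holds for $Y_n$ with $(y_n,k_n)$.
- **G2** The votes at all points of $X_n\times Y_n$ follow from the replies received so far.

**Algorithm 2: Voting Algorithm for General Coupling**

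Initialize $x_n=y_n=0$, $h_n=k_n=1$, and $X_n=Y_n=\frac1{128}\mathbb Z$. Collect the finitely many votes needed for G2. Then repeat the following *stage*.

1. Choose a nondecreasing $\tilde p_n$ that equals $p_n$ outside $[0,1]$ and is consistent with all replies. Let $\tilde\Gamma_n$ be its filled graph.
2. Find $\boldsymbol\xi,\boldsymbol\eta$ such that $(x_n+\xi_n,y_n+\eta_n)\in\tilde\Gamma_n$ for all $n$ and
$$-\big(\boldsymbol y+\tfrac32\boldsymbol\eta\big)\in\mathcal T\big(\boldsymbol x+\tfrac32\boldsymbol\xi\big).$$
3. Set $\boldsymbol x\leftarrow\boldsymbol x+\boldsymbol\xi/2$ and $\boldsymbol y\leftarrow\boldsymbol y+\boldsymbol\eta/2$. Set $h_n\leftarrow\max\{h_n,|\xi_n|\}/4$ and $k_n\leftarrow\max\{k_n,|\eta_n|\}/4$.
4. Add grid points to restore G1, as in Lemma 4 below. Restore G2 by a binary search along each new grid line.

Step 2 asks for a zero of $\mathcal T$ plus the operator whose graphs are the curves $\tilde\Gamma_n$, dilated by $3/2$ about their centers. The latter operator is maximal monotone and defined everywhere, so the sum is maximal monotone [11]. The sum has bounded domain and is therefore onto [12, Ch. 21]. Hence Step 2 has a solution. The new $\boldsymbol x$ is a convex combination of the old one and a point in the domain of $\mathcal T$, so it stays in $[0,1]^N$.

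Let $\Phi_n$ be the average of $E_n$ over the four corners $(x_n\pm h_n,y_n\pm k_n)$. Primes denote values after a stage.

**Lemma 3** (Contraction). *Under G1 and G2, we have $E_n(x_n,y_n)\le\Phi_n$ and*

$$\Phi_n'\le\tfrac56\Phi_n+\tfrac12\xi_n\eta_n .$$

The proof is given in Appendix C. The dilation in Step 2 is chosen so that the terms $\xi_n\eta_n$ cancel against the coupling.

**Lemma 4** (Grid Maintenance). *Let $(x,h)$ start at $(0,1)$ and change by steps with $h'\ge h/4$ and $|x'-x|\le2h'$. Starting from $X=\frac1{128}\mathbb Z$, one can maintain G1 by adding at most $4100$ points to $X$ in each step.*

The proof, in Appendix D, adapts the redundant counter of Clancy and Knuth [13]. An amortized bound would not suffice, because every stage waits for the slowest organization.

**Theorem 2** (General Coupling). *Let Assumptions 1 and 2 hold, let $\mathcal T$ and $R_{\mathcal T}$ be as in Section IV-A, and let $0<\epsilon\le1/4$. Algorithm 2 reaches $\mathcal G(\boldsymbol x,\boldsymbol y)\le\epsilon N$ within*

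*(a) $O(\log(1/\epsilon)\log\log(1/\epsilon))$ voting iterations;*

*(b) $O(\log(1/\epsilon))$ iterations, if each organization instead answers a transfer with its largest preferred number of rounds.*

*The constants are absolute. Computation at the server, including Step 2, is not counted.*

The proof is given in Appendix E. Unlike Theorem 1, this guarantee concerns the sum of the regrets, and it does not assert P2 or P3.

## V. Performance Evaluation

Our evaluation is a worst-case analysis. We have not optimized the constants. At moderate accuracy, nested bisection may be faster than Algorithm 1, and the constants of Algorithm 2 are large.

### A. Lower Bound

**Proposition 1** (Optimality). *Let $N\ge2$ and $0<\epsilon\le1/16$. Suppose a randomized protocol, on every instance satisfying Assumption 1, outputs with probability at least $1/2$ a pair $(r,\boldsymbol\zeta)$ whose welfare loss and total regret are both at most $\epsilon N$. Then, in the worst case, the organizations send at least*

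$$\lfloor N/2\rfloor\log_2\frac1{66\epsilon}-1$$

*bits. If the replies are votes or preferred numbers of rounds, the protocol needs at least $\log_2(1/\epsilon)-8$ iterations.*

The proof is given in Appendix F. Thus Theorem 1 is optimal up to a constant factor, in both iterations and bits. Taking $\mathcal R$ to be the diagonal shows that Theorem 2(b) is also optimal, and that Theorem 2(a) is optimal up to the $\log\log$ factor.

### B. Comparison with the Ring Algorithm

**Proposition 2** (Ring Algorithm). *Let $N\ge4$ and $t\le N/4$. Fix the parameters and initial messages of the algorithm in [1] independently of the payoffs. On some instance satisfying Assumption 1, the transfer of organization $0$ after $t$ iterations is at least $1/8$ away from its equilibrium value.*

*Proof.* In that algorithm, the new request $\gamma_n$ depends only on $v_n$, $\zeta_n$, $\gamma_{n-1}$, $\gamma_n$, and $\gamma_{n+1}$. The transfer $\zeta_n$ changes by a multiple of $\gamma_{n-1}-2\gamma_n+\gamma_{n+1}$. After $t$ iterations, $\zeta_0$ therefore depends only on the payoffs within ring distance $t$.

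Give the organizations within distance $N/4$ the function $p_n(r)=r-1/2$ for $r>0$. The others form a fraction $\theta\ge1/4$. Give all of them either $p_n(r)=r$ or $p_n(r)=r-1$. The equilibrium transfers of organization $0$ in these two instances are $-\theta/2$ and $\theta/2$, but its computed transfer is the same in both. ∎

## VI. Conclusion

For concave payoffs with bounded marginal values and sincere voting, the Lindahl transfers of cross-silo FL can be found in $\Theta(\log(1/\epsilon))$ one-bit iterations, however many organizations take part. An average-gap guarantee extends to any known maximal monotone coupling, at the cost of a $\log\log(1/\epsilon)$ factor. We do not know whether that factor is necessary. Incentives to vote strategically during the search are also outside our results.

## Appendix

### A. Proof for Lemma 2

None of $b-a$, $L$, and $U$ ever increases. Let $t$ be the number of iterations used by Resolve. Condition 3 ends the loop, so it occurs only in the last epoch.

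Suppose $\kappa\le6$. By I3, the input to Resolve is valid. The interval is halved. The updated quantity was at least $2^{-\kappa}S$ and becomes at most $2^{1-t}S$. Hence $g\ge\max\{1,t-\kappa\}$, and $t\le g+6\le7g$.

Now suppose $\kappa>6$, and note that $\tau^2S=U$. If $f\ge\tau$ in Step 4, then

$$Q(c)\le U-f\tau S\le0,$$

so moving $a$ preserves I2. If $f<\tau$, the recorded brackets have average width

$$S'=fS+(1-f)\tau S\in[\tau S,\,2\tau S].$$

Since $\tau S=U/\tau>8U$, we have $S'>\delta$ and $\operatorname{av}(\boldsymbol l')=U-S'<0$. The input in Step 5 is therefore valid. There are three cases.

*Case 1: Resolve is not called.* The interval shrinks by $2^{\lceil\kappa\rceil}$, so the number of iterations equals $g$.

*Case 2: Resolve moves $b$.* The interval again shrinks by $2^{\lceil\kappa\rceil}$. By Lemma 1, $U$ is multiplied by at most $2^{2-t+\kappa/2}$. Thus $g\ge\lceil\kappa\rceil$ and $g\ge t+\kappa/2-2\ge t$. The epoch uses at most $2g$ iterations.

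*Case 3: Resolve moves $a$.* The quantity $L$ was at least $S/2$ and becomes at most $2^{2-t}\tau S$. Thus $g\ge t+\kappa/2-3>1$. The epoch uses at most $\kappa+1+t\le2g+6\le8g$ iterations. ∎

### B. Proof for Theorem 1

Let $\lambda=\log_2(1/\delta)$. The product $(b-a)LU$ starts at no more than $1$. By I3, it exceeds $\delta^3/4$ at the start of every epoch. By Lemma 2, the loop terminates, and all epochs before the last use at most $8(3\lambda+2)$ iterations.

In the last epoch, $S\le2$ and I3 give $\lceil\kappa\rceil\le\lambda+3$, and Resolve uses at most $\lambda+2$ iterations. Steps 6 and 7 use at most $\lambda+2$ each. The total is at most

$$28\lambda+25=28\log_2(1/\epsilon)+109 .$$

On leaving the loop, $b-a\le\delta$. By I2 and Lemma 1, either $a=0$ or $P(a)\le-\delta$, and either $b=1$ or $P(b)\ge-3\delta$. Hence $\sum_n\alpha_n\le0\le\sum_n\beta_n$. Step 8 is therefore possible, and P3 holds.

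The bounds on $\alpha_n$ and $\beta_n$ give three facts:

- $\zeta_n\le1+4\delta$;
- $\zeta_n\ge p_n(a)$ if $a>0$;
- $\zeta_n\le p_n(b)+4\delta$ if $b<1$.

Replacing $a$ by $s$ changes the payoff by $\int_a^s(\zeta_n-p_n)$. For $s\le a$, this is nonpositive, and the case $s=0$ gives P2. For $s>a$, it is at most $\delta(2+4\delta)+4\delta\le\epsilon$. This proves P1. ∎

### C. Proof for Lemma 3

We drop the index $n$.

*1) A nearby point on the true curve.* By G1, there are grid values $x^-<x+\xi<x^+$ and $y^-<y+\eta<y^+$ within the stated distances. We have $\tilde p(x^-)<y^+$ and $\tilde p(x^+)>y^-$. By G2, it follows that $p(x^-)\le y^+$ and $p(x^+)>y^-$. The connected curve $\Gamma$ therefore meets $[x^-,x^+]\times[y^-,y^+]$, at a point $(x+\xi_0,y+\eta_0)$.

Put $M=\max\{h,|\xi_0|\}$, $K=\max\{k,|\eta_0|\}$, and $\nu=1/31$. Since $M\ge\frac{31}{32}\max\{h,|\xi|\}$, and similarly for $K$,

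$$|\xi-\xi_0|\le\nu M,\quad h'\le8\nu M,\quad|\eta-\eta_0|\le\nu K,\quad k'\le8\nu K. \tag{3}$$

*2) Decomposition.* Let $A(s)=E(x+s,y)$, $B(s)=E(x,y+s)$, and $E_0=E(x,y)$. The functions $A$ and $B$ are convex and nonnegative, and

$$0\le E(x+s,y+s')=A(s)+B(s')-E_0-ss'. \tag{4}$$

Let $\bar A$ be the average of $A(\pm h)$, and $\bar B$ the average of $B(\pm k)$. Convexity gives $\bar A,\bar B\ge E_0$. Hence

$$\Phi=\bar A+\bar B-E_0\ge\max\{\bar A,\bar B\}\ge E_0 .$$

Let $\sigma=\xi_0\eta_0$. Since $E$ vanishes on $\Gamma$,

$$A(\xi_0)+B(\eta_0)=E_0+\sigma,\qquad\text{so}\quad\sigma\ge-\Phi. \tag{5}$$

*3) The new corners.* The average of $A$ at the two points $(\xi_0\pm M)/2$ is at most $(\bar A+A(\xi_0))/2$. If $M=h$, this follows from convexity. If $M=|\xi_0|$, the two points are $0$ and $\xi_0$, and $A(0)\le\bar A$.

By (3), the points $\xi/2\pm h'$ lie between these two points. Bound $A$ there by its chord. At $\xi/2$, the chord gives each endpoint a weight of at most $(1+\nu)/2$. Since $A\ge0$, the average of $A(\xi/2\pm h')$ is at most $\frac{1+\nu}2(\bar A+A(\xi_0))$.

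The same argument applies to $B$. Combining the two bounds with (4) and (5) gives

$$\Phi'+\tfrac14\xi\eta\le\tfrac{1+\nu}2(\Phi+2E_0+\sigma)-E_0\le\tfrac{1+\nu}2(\Phi+\sigma)+\nu\Phi. \tag{6}$$

*4) The product term.* We claim that $MK\le2\Phi+\sigma$. There are four products to bound.

- By (5), $|\xi_0\eta_0|\le2\Phi+\sigma$.
- Apply (4) with $s=\pm h$ and $s'=\eta_0$, choosing the sign so that $ss'\ge0$. Since $A(\pm h)\le2\Phi$ and $B(\eta_0)\le E_0+\sigma$, we get $h|\eta_0|\le2\Phi+\sigma$.
- By symmetry, $k|\xi_0|\le2\Phi+\sigma$.
- Averaging (4) at $(h,k)$ and $(-h,-k)$ gives $hk\le\Phi\le2\Phi+\sigma$.

Let $\mu=2\nu+\nu^2$. By (3) and the claim, $\xi\eta\ge\sigma-\mu(2\Phi+\sigma)$. Subtracting $\frac34\xi\eta$ from (6) gives

$$\Phi'-\tfrac12\xi\eta\le\tfrac{1+\nu}2(\Phi+\sigma)+\nu\Phi-\tfrac34\sigma+\tfrac34\mu(2\Phi+\sigma).$$

The coefficient of $\sigma$ on the right is negative, so the right side is largest at $\sigma=-\Phi$. There it equals $(\frac34+\nu+\frac34\mu)\Phi\le0.832\,\Phi\le\frac56\Phi$. ∎

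### D. Proof for Lemma 4

Let $i=\lfloor\log_4h\rfloor$. For each level $j\ge i$, keep an anchor $z_j$, with $z_i=x$. Initially all anchors are zero. The *window* of level $j$ consists of the multiples of $4^j/128$ within distance $4^{j+1}$ of $z_j$. It has at most $1025$ points. We keep every window inside $X$, which is true initially.

For $j>i$, let $d_j=|z_j-z_{j-1}|/4^j$. Call level $j$ *heavy* if $d_j>1$ and *empty* if $d_j=0$. We maintain the following invariant:

> Every $d_j$ is at most $2$, and an empty level lies between any two heavy levels.

The invariant implies $|z_j-x|\le\frac834^j$. Given $w$, take the least $j\ge i$ with $|w-x|\le4^j$. The window of level $j$ then has a point strictly on each side of $w$ within distance $4^j/128$. Since $4^j\le4\max\{h,|w-x|\}$, G1 holds.

For a step, let $i'=\lfloor\log_4h'\rfloor\ge i-1$ and $J=i'+3$. We update the anchors in two operations.

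*First*, if some level $j\ge J$ is heavy, take the lowest one and set $z_j\leftarrow z_{j-1}$. Level $j$ becomes empty, and $d_{j+1}$ grows by at most $1/2$. Level $j+1$ was not heavy, so now $d_{j+1}\le3/2$. If it has become heavy, it was not empty, so the empty level that separated $j$ from the next heavy level lies above $j+1$. Thus the invariant holds on the levels $\ge J$. In addition, the lowest heavy level among them, if there is one, now has an empty level $\ge J$ below it.

*Second*, set $z_{i'}=z_{i'+1}=z_{i'+2}=x'$ and discard the lower anchors. This increases $d_J$ by at most

$$\frac{|z_{J-1}-x|+|x-x'|}{4^J}\le\frac23+\frac18<1,$$

where $z_{J-1}$ is the old anchor. Level $J$ was not heavy after the first operation, so $d_J\le2$. If it has become heavy, it was not empty, and an empty level still separates it from the next heavy level. Levels $i'+1$ and $i'+2$ are empty. The invariant is restored.

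At most four windows have changed, and we add their points to $X$. ∎

### E. Proof for Theorem 2

The function $(\boldsymbol s,\boldsymbol s')\mapsto R_{\mathcal T}(\boldsymbol x+\boldsymbol s,\boldsymbol y+\boldsymbol s')-\boldsymbol s\cdot\boldsymbol s'$ is convex. By Step 2, its value at $\frac32(\boldsymbol\xi,\boldsymbol\eta)$ is $-\frac94\boldsymbol\xi\cdot\boldsymbol\eta$. Evaluating it one third of the way from the origin to that point gives

$$R_{\mathcal T}(\boldsymbol x',\boldsymbol y')\le\tfrac23R_{\mathcal T}(\boldsymbol x,\boldsymbol y)-\tfrac12\boldsymbol\xi\cdot\boldsymbol\eta .$$

Adding Lemma 3 over all $n$ cancels the products. Hence $R_{\mathcal T}+\sum_n\Phi_n$, which is at least $\mathcal G$, is multiplied by at most $5/6$ in each stage.

Initially $R_{\mathcal T}=0$. Also $c_n(1)\le1$, $c_n(-1)=3/2$, $c_n^*(1)\le2$, and $c_n^*(-1)=0$, so $\Phi_n\le3$. Therefore $t=\lceil\log(3/\epsilon)/\log(6/5)\rceil$ stages suffice.

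Step 3 satisfies the hypotheses of Lemma 4 on both axes. Each stage thus adds $O(1)$ grid lines per organization, and each line has $O(t)$ grid points in the box. Votes are monotone along a line, so a binary search determines all of them with $O(\log t)$ offers. The organizations are served in parallel, which proves (a).

For (b), one reply to a transfer $\zeta$ determines the votes on $(r,\zeta)$ for every $r$. A new point of $Y_n$ then costs one iteration, and a new point of $X_n$ costs none. ∎

### F. Proof for Proposition 1

Let $m=\lfloor N/2\rfloor$. Give $m$ organizations the payoffs $v_n(r)=\vartheta_nr$, where the $\vartheta_n$ are independent and uniform on $[-1/2,1/2]$. Give the others $v_n(r)=\min\{r,1-r\}$. Then

$$W(1/2)-W(r)\ge\tfrac N4|r-1/2|,$$

so a successful output has $r\in[1/4,3/4]$.

Each linear organization then has regret at least $|\vartheta_n+\zeta_n|/4$. Success therefore requires $\sum|\vartheta_n+\zeta_n|\le4\epsilon N\le12\epsilon m$, where the sum is over the linear organizations. For a fixed output, this confines $\boldsymbol\vartheta$ to a set of volume at most

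$$(24\epsilon m)^m/m!\le(66\epsilon)^m .$$

Fix the random choices of the protocol. If the linear organizations send at most $B$ bits, there are at most $2^B$ possible outputs. A success probability of $1/2$ thus requires $2^B(66\epsilon)^m\ge1/2$, which is the first claim.

The largest preferred number of rounds of a linear organization is $0$ or $1$. With either kind of reply, $t$ iterations therefore give $B\le mt$. The second claim follows. ∎
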